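# Long Horizons at Logarithmic Cost: Barrier Policy Gradient in Finite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In stabilizable linear-quadratic control, policy gradient can learn a nearly optimal long-horizon controller with parameter and iteration counts that do not grow with the horizon. We show that, up to a logarithm, the same holds in every finite time-homogeneous Markov decision process with stage costs in $[0,1]$. No mixing or coverage assumption is needed. The method is fixed-step gradient descent on softmax logits, applied to an objective with a randomized horizon and a logarithmic barrier on expected visit counts. With $d$ states, $k$ actions and horizon $H$, it reaches an $\epsilon$-optimal time-average cost using $O(dk\epsilon^{-2})$ parameters and $O(d^4k^2\epsilon^{-8}\log(kH))$ exact gradient steps. For discounted problems, the number of steps is logarithmic in both $1/\epsilon$ and $1/(1-\gamma)$. When the model is unknown, a zeroth-order version with an exploration loop uses $\mathrm{poly}(d,k,1/\epsilon)\log H$ episodes, up to a $\log\log H$ factor. All these episodes start from the given initial distribution.

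## 1 Introduction

Policy-gradient methods solve a Markov decision process (MDP) by local search over a parameterized policy. They are known to converge globally in the tabular case, but their guarantees deteriorate on long horizons. For discounted problems, softmax policy gradient with a logarithmic barrier on the policy has an iteration bound of order $(1-\gamma)^{-6}$, multiplied by a distribution-mismatch coefficient [2]. Without regularization, it can take time exponential in $1/(1-\gamma)$ [14]. Natural policy gradient and policy mirror descent avoid the mismatch coefficient, but their bounds remain polynomial in $1/(1-\gamma)$ [2, 9].

Finite-horizon analyses typically keep a separate policy for each time step, with bounds polynomial in $H$ [3, 12]. Stationary policies have been analyzed through average-cost surrogates under ergodicity assumptions [7]. Average-cost guarantees, including those for multichain models [13], involve constants that depend on the transition kernel.

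Other methods do better on long horizons. Interior-point algorithms solve a known discounted MDP with logarithmic dependence on $1/(1-\gamma)$ [20]. In episodic learning, the number of episodes can depend logarithmically on $H$ [19], or not at all [15, 22, 23]. These methods solve Newton systems, enumerate policies, or plan in an estimated model.

Chen and Hu [6] recently showed that policy gradient can also escape the horizon in linear-quadratic (LQ) control. Starting from a stabilizing gain, they obtain a policy dimension, a convergence rate and a number of rollouts per update that are independent of $H$. Their proof relies on the geometric forgetting provided by stability, and they ask what survives beyond the stabilizing LQ setting. We study the following version of that question: *can policy gradient avoid polynomial dependence on the horizon when the system need not forget its past?*

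For finite time-homogeneous MDPs with bounded costs, it can. We use $m$ stationary softmax policies in succession, and we add to the cost a barrier on the expected number of visits to each state-action pair. The gradient of the resulting objective is an ordinary policy gradient with a bonus inversely proportional to the visit count.

We prove three guarantees. With exact gradients, $m=O(\epsilon^{-2})$ phases and $O(d^4k^2\epsilon^{-8}\log(kH))$ steps give an $\epsilon$-optimal time-average cost (Theorem 4.2). For discounted problems, with cost normalized by $1-\gamma$, one stationary policy and $O(d^3k^2(d\log\frac{k}{1-\gamma}+\log\frac1\epsilon))$ steps suffice (Theorem 4.1). With an unknown model, the number of $H$-step episodes is polynomial in $d$, $k$, $1/\epsilon$ and $\log H$ (Theorem 4.6). To our knowledge, these are the first policy-gradient guarantees for general finite MDPs with polylogarithmic horizon dependence and no constant depending on the transition probabilities.

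The analysis replaces stability by an algebraic fact. The visit counts of a softmax policy are an average of those of deterministic policies, under a Gibbs measure whose parameters are the logits. Their logarithms are therefore smooth, with constants independent of the dynamics. The barrier supplies a gradient-domination inequality that is independent of the dynamics as well.

Several ingredients are known. Randomizing the horizon is due to Carr [5] and was extended to stochastic control in [4]. The rational form of visit counts is used in [16], and multiplicative stability bounds appear in [17] and [22]. Concave functions of visit counts have served as objectives in [8, 21]. Our barrier schedule follows the central path of linear programming [18], and our exploration loop follows the known-state and policy-cover methods of [11, 1]. The new contribution is that Euclidean gradient steps on the logits track this path at a speed independent of the horizon and the transition kernel.

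**Organization.** Section 2 defines the problems and policies. Section 3 reduces the finite-horizon problem to a terminating one and studies the barrier objective. Section 4 proves convergence with known and unknown models. Section 5 gives an example, and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm. All constants hidden by $O(\cdot)$ are absolute. Throughout, $0<\epsilon<1$ and $0<\delta\le1/2$.

## 2 Problem set-up

A finite MDP has a state set $\mathcal S$ of size $d$, an action set $\mathcal A$ of size $k\ge2$, transition probabilities $P(s'|s,a)$, costs $c(s,a)\in[0,1]$ and an initial distribution $\mu$. Neither $P$ nor $c$ depends on time. The finite-horizon objective is

$$C_H(\pi):=\frac1H\,\mathbb E^\pi\sum_{h=0}^{H-1}c(s_h,a_h),\qquad C_H^\star:=\min_\pi C_H(\pi),$$

where the minimum is over all history-dependent policies.

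A *phased policy* has $m$ phases, a switching probability $q\in(0,1]$ and logits $\theta(s,j,a)$. It keeps a counter $j$, initially $1$, and chooses action $a$ with probability proportional to $e^{\theta(s,j,a)}$. After each step, the counter independently increases by one with probability $q$. Let $\tau$ be the time at which it reaches $m+1$. From then on, the policy acts uniformly at random. We write $C_H(\theta)$ for its cost. The policy has $mdk$ parameters.

Our analysis takes place in a *terminating MDP*. Here $\sum_{s'}P(s'|s,a)\le1$, the missing mass is the probability of termination, and $c\ge0$. Let $J(\pi)$ be the expected total cost from $\mu$, and let $J^\star$ be its minimum.

**Assumption 2.1.** *There is $T\ge1$ such that, from every state and under every policy, the expected number of steps is at most $T$ and the expected total cost is at most $1$.*

A discounted MDP fits this description with transitions $\gamma P$, costs $(1-\gamma)c$ and $T=1/(1-\gamma)$.

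For a stationary policy $\pi$, let $x^\pi(s,a)$ be the expected number of visits to $(s,a)$, and put $\bar x^\pi(s):=\sum_ax^\pi(s,a)$. For the softmax policy $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, write

$$x_\theta:=x^{\pi_\theta},\qquad J(\theta):=\langle c,x_\theta\rangle,\qquad \Delta(\theta):=J(\theta)-J^\star,\qquad D:=dk.$$

When the model is known, we delete the states that no policy reaches from $\mu$. All entries of $x_\theta$ are then positive.

We use two classical facts that hold under Assumption 2.1 [10, Chapter 3]. First, some deterministic stationary policy is optimal from every state. Second, the vectors $x^\pi$ form the compact polytope

$$\mathcal X:=\Big\{y\ge0:\ \sum_ay(s',a)=\mu(s')+\sum_{s,a}y(s,a)P(s'|s,a)\ \text{ for all }s'\Big\}.$$

For a cost vector $f\in\mathbb R^{\mathcal S\times\mathcal A}$, let $V^f_\theta$ be the value function of $\pi_\theta$. Its advantage function is

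$$A^f_\theta(s,a):=f(s,a)+\sum_{s'}P(s'|s,a)V^f_\theta(s')-V^f_\theta(s).$$

We recall the performance-difference and policy-gradient formulas.

**Lemma 2.1.** *Under Assumption 2.1, for every $y\in\mathcal X$,*

$$\langle f,y-x_\theta\rangle=\langle y,A^f_\theta\rangle,\qquad \frac{\partial\langle f,x_\theta\rangle}{\partial\theta(s,a)}=x_\theta(s,a)A_\theta^f(s,a).\tag{2.1}$$

*Proof.* The equations defining $\mathcal X$ give $\langle y,A^f_\theta\rangle=\langle f,y\rangle-\langle\mu,V_\theta^f\rangle$, and $\langle\mu,V^f_\theta\rangle=\langle f,x_\theta\rangle$. For the second identity, take $y=x_{\theta'}$ and differentiate at $\theta'=\theta$, using $\sum_a\pi_\theta(a|s)A^f_\theta(s,a)=0$. □

## 3 From the finite horizon to a well-conditioned objective

### 3.1 Near-optimality of phased policies

Given a finite-horizon problem and a pair $(m,q)$, form a terminating MDP on the states $(s,j)$ with $1\le j\le m$. It starts with $s\sim\mu$ and $j=1$, charges $c(s,a)/H$ per step, and terminates at time $\tau$. Its softmax policies are exactly the phased policies. We call it the *phase MDP*.

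**Lemma 3.1.** *If $m/q\le H$, the phase MDP satisfies Assumption 2.1 with $T=H$, and*

$$C_H(\theta)-C_H^\star\le\Delta(\theta)+\frac{\mathbb E|\tau-H|}{H}.\tag{3.1}$$

*Proof.* The time $\tau$ is a sum of $m$ independent geometric variables, so

$$\mathbb E\tau=m/q,\qquad \operatorname{Var}\tau=m(1-q)/q^2.\tag{3.2}$$

Starting in a later phase only shortens the lifetime. This verifies Assumption 2.1.

Since the stage costs lie in $[0,1]$, we have $C_H(\theta)\le J(\theta)+\mathbb E(H-\tau)_+/H$. An optimal finite-horizon policy, continued arbitrarily after time $H$, is admissible in the phase MDP. Hence $J^\star\le C_H^\star+\mathbb E(\tau-H)_+/H$. Adding the two inequalities gives (3.1). □

### 3.2 Smoothness and gradient domination

For the rest of this section, fix a terminating MDP satisfying Assumption 2.1. For $\beta>0$, define

$$\Psi_\beta(x):=\beta\langle c,x\rangle-\sum_{s,a}\log x(s,a),\qquad \Phi_\beta(\theta):=\Psi_\beta(x_\theta),$$

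and let

$$\mathcal E_\beta(\theta):=\Phi_\beta(\theta)-\min_{\mathcal X}\Psi_\beta.$$

By the chain rule and (2.1),

$$\frac{\partial\Phi_\beta(\theta)}{\partial\theta(s,a)}=x_\theta(s,a)A^f_\theta(s,a),\qquad f:=\beta c-\frac1{x_\theta}.\tag{3.3}$$

Thus $\nabla\Phi_\beta$ is the policy gradient for the cost $\beta c$ with bonus $1/x_\theta$.

Below, $\sigma$ ranges over deterministic stationary policies. We write $P_\sigma$ for the corresponding transition matrix and put $\Lambda_\sigma:=\det(I-P_\sigma)$.

**Lemma 3.2.** *We have $T^{-d}\le\Lambda_\sigma\le2^d$. For every stationary policy $\pi$,*

$$x^\pi=\sum_\sigma\nu^\pi(\sigma)\,x^\sigma,\qquad \nu^\pi(\sigma)\propto\Lambda_\sigma\prod_s\pi(\sigma(s)|s),\tag{3.4}$$

*where $\nu^\pi$ is a probability distribution.*

*Proof.* Let $t(s)\in[1,T]$ be the expected lifetime from $s$ under $\sigma$. Then $P_\sigma t=t-\mathbf 1\le(1-1/T)t$, so every eigenvalue $\lambda$ of $P_\sigma$ satisfies $|\lambda|\le1-1/T$. Nonreal eigenvalues occur in conjugate pairs. Therefore $\Lambda_\sigma=\prod_\lambda|1-\lambda|$ lies in $[T^{-d},2^d]$.

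Write $\pi(\sigma):=\prod_s\pi(\sigma(s)|s)$. Row $s$ of $I-P_\pi$ is the $\pi(\cdot|s)$-average of the rows belonging to the individual actions. Multilinearity of the determinant gives

$$\det(I-P_\pi)=\sum_\sigma\pi(\sigma)\Lambda_\sigma.$$

Next, $\bar x^\pi(I-P_\pi)=\mu$. By Cramer's rule, $\bar x^\pi(s)\det(I-P_\pi)$ is the determinant of $I-P_\pi$ with row $s$ replaced by $\mu$. This determinant does not involve $\pi(\cdot|s)$. Expanding its other rows and multiplying by $\pi(a|s)$ gives

$$x^\pi(s,a)\det(I-P_\pi)=\sum_{\sigma:\,\sigma(s)=a}\pi(\sigma)\Lambda_\sigma\,\bar x^\sigma(s)=\sum_\sigma\pi(\sigma)\Lambda_\sigma\,x^\sigma(s,a).$$

Dividing the two displays proves (3.4). □

For $v\in\mathbb R^{\mathcal S\times\mathcal A}$, put $v(\sigma):=\sum_sv(s,\sigma(s))$ and

$$\rho(v):=\max_\sigma v(\sigma)-\min_\sigma v(\sigma)\le\sqrt{2d}\,\|v\|.$$

For a softmax policy, the weights in (3.4) become $\nu_\theta(\sigma)\propto\Lambda_\sigma e^{\theta(\sigma)}$. The dynamics enter these weights only through the base measure $\Lambda$, which does not affect the following bound.

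**Lemma 3.3 (Smoothness).** *Suppose $\beta\Delta(\theta)\le4D$. Then $\|\nabla\Phi_\beta(\theta)\|\le5D\sqrt{2d}$. Moreover, whenever $\rho(v)\le1/2$,*

$$\big|\Phi_\beta(\theta+v)-\Phi_\beta(\theta)-\langle\nabla\Phi_\beta(\theta),v\rangle\big|\le\tfrac92D\,\rho(v)^2.\tag{3.5}$$

*Proof.* Fix any $v$ and write $\rho=\rho(v)$. Let $w(\sigma)\ge0$ be not identically zero, and set $F(t):=\sum_\sigma\nu_{\theta+tv}(\sigma)w(\sigma)$.

The function $\log F$ is a difference of two functions of the form $\log\sum_\sigma b_\sigma e^{tv(\sigma)}$ with $b_\sigma\ge0$. The first two derivatives of such a function are the mean and the variance of $v(\sigma)$ under a probability distribution. Any two such means differ by at most $\rho$, and any such variance lies in $[0,\rho^2/4]$. Hence

$$|(\log F)'|\le\rho,\qquad|(\log F)''|\le\rho^2/4.\tag{3.6}$$

By Lemma 3.2, this applies to each entry of $x_{\theta+tv}$. It also applies to $\Delta(\theta+tv)$, with $w(\sigma)=J(\sigma)-J^\star$, unless $\Delta$ vanishes identically. In either case, along the line,

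$$|\Delta'|\le\rho\Delta,\qquad|\Delta''|\le\tfrac54\rho^2\Delta.$$

Now $\Phi_\beta=\beta J^\star+\beta\Delta-\sum\log x_\theta(s,a)$. Its first derivative at $t=0$ is at most $5D\rho$ in absolute value, which proves the gradient bound.

If $\rho\le1/2$, then $\beta\Delta(\theta+tv)\le4e^{1/2}D$ for $0\le t\le1$. The second derivative is then at most $(5e^{1/2}+\frac14)D\rho^2\le9D\rho^2$ in absolute value. Taylor's formula gives (3.5). □

**Lemma 3.4 (Gradient domination).** *For every $\theta$ and $\beta>0$,*

$$\beta\Delta(\theta)\le2\mathcal E_\beta(\theta)+2D.\tag{3.7}$$

*If $\|\nabla\Phi_\beta(\theta)\|\le1/2$, then*

$$\mathcal E_\beta(\theta)\le\tfrac92\|\nabla\Phi_\beta(\theta)\|^2.\tag{3.8}$$

*Proof.* Index state-action pairs by $i$, and let $y$ minimize $\Psi_\beta$ on $\mathcal X$. All entries of $y$ are positive, so the first-order condition holds with equality:

$$\beta\langle c,x-y\rangle=\sum_i\Big(\frac{x_i}{y_i}-1\Big),\qquad x\in\mathcal X.\tag{3.9}$$

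With $u_i:=x_{\theta,i}/y_i$, this gives

$$\mathcal E_\beta(\theta)=\sum_i(u_i-1-\log u_i).$$

Apply (3.9) to $x_\theta$ and to the visit counts of an optimal policy, and subtract. The result is $\beta\Delta(\theta)\le\sum_iu_i$. The inequality $u\le2(u-1-\log u)+2\log2$ now proves (3.7).

For (3.8), put $g:=\nabla\Phi_\beta(\theta)$ and $z_i:=(u_i-1)^2/u_i$, and take $f$ as in (3.3). We evaluate $\langle f,x_\theta-y\rangle$ in two ways. By (3.9), it equals

$$\sum_i(u_i+u_i^{-1}-2)=\sum_iz_i.$$

By (2.1) and (3.3), it also equals

$$\langle x_\theta-y,A_\theta^f\rangle=\sum_ig_i(1-u_i^{-1}).$$

If $u_i\le1/4$, then $|g_i|\le1/2$ implies

$$|g_i(1-u_i^{-1})|=\frac{|g_i|z_i}{1-u_i}\le\tfrac23z_i.$$

If $u_i>1/4$, then

$$|g_i(1-u_i^{-1})|=|g_i|\sqrt{z_i/u_i}\le2|g_i|\sqrt{z_i}\le\tfrac32g_i^2+\tfrac23z_i.$$

Summing over $i$ gives $\sum_iz_i\le\frac92\|g\|^2$. Finally, $u_i-1-\log u_i\le z_i$, because $\log u\ge1-1/u$. □

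Neither the horizon nor a distribution-mismatch coefficient appears in Lemmas 3.3 and 3.4. The ratios $y_i/x_{\theta,i}$ can be very large, but the barrier puts them on both sides of the identity used in the last proof.

## 4 Barrier Policy Gradient

We run gradient descent on $\Phi_\beta$, first with $\beta=1$ and then with $\beta$ increasing geometrically. The horizon affects only the length of the first stage.

### 4.1 Known-model case

Set

$$\eta:=\frac1{24Dd},\qquad\kappa:=\frac1{1024D^2d},\qquad n_0:=\big\lceil256D^2d^2\log(2kT)\big\rceil.\tag{4.1}$$

**Algorithm 1** Barrier policy gradient

1. Input: $T$, $N$. Set $\theta_0=0$.
2. For $n=0,\dots,N-1$, set $\beta_n=(1+\kappa)^{\max\{n-n_0,0\}}$ and
$$\theta_{n+1}=\theta_n-\eta\,\nabla\Phi_{\beta_n}(\theta_n).$$
3. Return $\theta_N$.

**Theorem 4.1.** *Under Assumption 2.1, the iterates of Algorithm 1 satisfy*

$$J(\theta_n)-J^\star\le4D(1+\kappa)^{-(n-n_0)},\qquad n\ge n_0.\tag{4.2}$$

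*In particular, $O\big(d^3k^2(d\log(kT)+\log(1/\epsilon))\big)$ iterations give $J(\theta_N)-J^\star\le\epsilon$.*

*The bound remains valid with inexact gradients, provided that the error has norm at most $1/4$ at every iterate satisfying $\beta_n\Delta(\theta_n)\le4D$.*

*Proof.* Lemma A.1 shows that one step, exact or inexact, from a point with $\beta\Delta(\theta)\le4D$ produces a point $\theta^+$ with

$$\mathcal E_\beta(\theta^+)\le\max\{\mathcal E_\beta(\theta),2\}-\frac1{256Dd}.\tag{4.3}$$

We first consider $n<n_0$. Here $\beta_n=1$ and $\Delta\le1$, so (4.3) applies at every step. At $\theta_0=0$, Lemma 3.2 gives $\nu_{\theta_0}(\sigma)\ge(2kT)^{-d}$ for every $\sigma$. Every $y\in\mathcal X$ is a convex combination of the $x^\sigma$, so $y\le(2kT)^dx_{\theta_0}$ entrywise. Consequently,

$$\mathcal E_1(\theta_0)\le1+Dd\log(2kT).$$

By (4.3) and the choice of $n_0$, we obtain $\mathcal E_1(\theta_{n_0})\le2$.

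We next show by induction that $\mathcal E_{\beta_n}(\theta_n)\le2$ for all $n\ge n_0$. Suppose this holds at $n$. Since $D\ge2$, (3.7) gives $\beta_n\Delta(\theta_n)\le4D$. Hence (4.3) yields

$$\mathcal E_{\beta_n}(\theta_{n+1})\le2-\frac1{256Dd}.$$

Using (3.7) again gives $\beta_n\Delta(\theta_{n+1})\le4D$.

For $\beta'\ge\beta$, let $y'$ minimize $\Psi_{\beta'}$ on $\mathcal X$. Then

$$\mathcal E_{\beta'}(\theta)=\Psi_\beta(x_\theta)-\Psi_\beta(y')+(\beta'-\beta)\langle c,x_\theta-y'\rangle\le\mathcal E_\beta(\theta)+(\beta'-\beta)\Delta(\theta).$$

Therefore

$$\mathcal E_{\beta_{n+1}}(\theta_{n+1})\le2-\frac1{256Dd}+4D\kappa=2.$$

This completes the induction, and (4.2) follows from (3.7). The iteration count uses $\log(1+\kappa)\ge\kappa/2$ and $\log D\le d\log(2kT)$. □

**Theorem 4.2.** *Consider any finite time-homogeneous MDP with costs in $[0,1]$, any initial distribution, and integers $1\le m\le H$. Apply Algorithm 1 to the phase MDP with $q=m/H$ and $T=H$. Then, for $n\ge n_0$,*

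$$C_H(\theta_n)-C_H^\star\le4mdk\,(1+\kappa)^{-(n-n_0)}+\sqrt{\frac1m-\frac1H},$$

*where $\kappa^{-1}=O(m^3d^3k^2)$ and $n_0=O(m^4d^4k^2\log(kH))$.*

*With $m=\min\{H,\lceil4\epsilon^{-2}\rceil\}$, the policy has $O(dk\epsilon^{-2})$ parameters and is $\epsilon$-optimal after $O(d^4k^2\epsilon^{-8}\log(kH))$ iterations.*

*Proof.* The phase MDP has at most $md$ states. By (3.2), $\mathbb E\tau=H$ and $\operatorname{Var}\tau=H^2(1/m-1/H)$. The first claim follows from Lemma 3.1 and Theorem 4.1. For the stated choice of $m$, the square root is at most $\epsilon/2$, and we run until the first term is at most $\epsilon/2$. □

**Remark 4.3 (Comparison with the LQ bound).** Theorem 4.2 has the same form as [6, Theorem 4.1]: a geometrically decaying term plus an approximation error. In [6], the constants depend on the system and on an initial stabilizing gain. Here the decay rate depends only on $m$, $d$ and $k$, and the initial policy is uniform. The two settings are distinct, since LQ problems have continuous states and unbounded costs.

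**Remark 4.4 (Exact solution of discounted problems).** Take a discounted MDP with rational data and uniform $\mu$. Let $\sigma_n(s)$ maximize $\theta_n(s,\cdot)$, and let $A^\star\ge0$ be the advantage function of an optimal policy. We have $\Delta(\theta_n)=\langle x_{\theta_n},A^\star\rangle$ and $x_{\theta_n}(s,\sigma_n(s))\ge1/D$. Thus

$$A^\star(s,\sigma_n(s))\le D\Delta(\theta_n).$$

If the input, including $\gamma$, has $b$ bits, Cramer's rule bounds every positive entry of $A^\star$ below by $2^{-\mathrm{poly}(b)}$. Hence $\sigma_n$ is exactly optimal after $\mathrm{poly}(b)$ iterations.

### 4.2 Unknown-model case

The learner now knows only $\mathcal S$, $\mathcal A$ and $T$. It runs episodes from $\mu$ and observes states, costs and termination. To cover episodes of limited length, we allow each episode to be cut off with probability at most $\omega$, whatever actions are chosen. Until it is cut off, an episode is an exact sample.

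We estimate gradients by finite differences, as Lemma 3.3 makes their bias independent of the horizon. Algorithm 2 assumes that episodes can be started from a uniformly chosen state. Algorithm 3 will supply such restarts. Put

$$r:=\frac1{36D^{3/2}},\qquad\zeta:=\frac1{576D^2},\qquad B:=\Big\lceil\frac{160(\beta^2+4d^2D^2)}{\zeta^2}\Big\rceil.$$

**Algorithm 2** Policy gradient estimation

1. Input: $\theta$, $\beta$, $L$.
2. A *trial* at $\theta'$ runs $B$ episodes under $\pi_{\theta'}$ from uniform starts. It records the mean total cost $\widehat J$ and the mean number $\widehat x(s)$ of visits to each state. It returns
$$\beta\widehat J-\sum_{s,a}\log\big(\widehat x(s)\,\pi_{\theta'}(a|s)\big),$$
or $0$ if some $\widehat x(s)$ vanishes.
3. Let $\widehat\Phi(\theta')$ be the median of $L$ trials at $\theta'$.
4. Return $\widehat g_i=\big(\widehat\Phi(\theta+re_i)-\widehat\Phi(\theta)\big)/r$ for $i=1,\dots,D$, where $e_i$ is the $i$th coordinate vector.

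For a nonempty set $U\subseteq\mathcal S$, the *restricted MDP* starts uniformly on $U$ and terminates on leaving $U$. We use it with the cost $c$ and with the cost

$$c^{\rm stop}(s,a):=1-\sum_{s'\in\mathcal S}P(s'|s,a).$$

The expected total of $c^{\rm stop}$ is the probability that the original process terminates before leaving $U$. We use the indicator of that event as the observed total cost. Minimizing this cost maximizes the probability of leaving $U$. Both restricted problems satisfy Assumption 2.1.

Let $\mathrm{Solve}(U,f,\epsilon')$ denote Algorithm 1 on the restricted MDP with cost $f$ and gradients from Algorithm 2. It is run until the right side of (4.2) first falls to $\epsilon'$ or below. Its constants are computed with $|U|$ in place of $d$.

**Algorithm 3** Policy learning with unknown model

1. Set $U=\emptyset$.
2. If $U\ne\emptyset$, let $\pi=\mathrm{Solve}(U,c^{\rm stop},\epsilon/(8d))$. Otherwise let $\pi$ be arbitrary.
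3. For each $s\notin U$, let $p(s)$ be the probability, under $\pi$ from $\mu$, that $s$ is the first state visited outside $U$. Estimate $p(s)$ by the median of $L$ trials, each a sample frequency over $\lceil5(16d/\epsilon)^2\rceil$ episodes.
4. If some estimate is at least $\epsilon/(8d)$, choose one such $s$, store $\pi$ and the current $U$ as its *route*, add $s$ to $U$, and return to step 2.
5. Return $\mathrm{Solve}(U,c,\epsilon/(2d))$, with zero logits outside $U$.

To restart from $s\in U$, follow its stored policy until the process first lies outside the stored set. If the state is then $s$, continue with the policy being evaluated. Otherwise discard the episode and try again. By the Markov property, a successful attempt is an exact episode from $s$.

Each trial may use at most

$$M:=\lceil K_1D^6d^3\epsilon^{-3}\rceil$$

episodes from $\mu$, where $K_1$ is a sufficiently large absolute constant. A trial returns $0$ if it exhausts this budget or if an episode is cut off. The number of trials per median is $L:=\lceil6\log(W/\delta)\rceil$, where $W$ is given in (4.4) below.

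**Theorem 4.5.** *Suppose Assumption 2.1 holds and $\omega\le1/(10M)$. With probability at least $1-\delta$, Algorithm 3 returns a softmax policy with $J(\theta)-J^\star\le\epsilon$. It uses at most*

$$(dk/\epsilon)^{K}\,\ell\,\log(\ell/\delta)$$

*episodes from $\mu$, where $\ell:=\log(4T)$ and $K$ is an absolute constant.*

*Proof.* The algorithm makes at most $d+1$ calls to Solve, and each gradient estimate uses at most $D+1$ medians. By Theorem 4.1, the total number of medians, including those in step 3, is at most

$$W:=\big\lceil K_2D^3d^2\big(d\log(kT)+\log(1/\epsilon)\big)\big\rceil\tag{4.4}$$

for an absolute constant $K_2$. The number of episodes is at most $WLM$, which has the stated form.

Call an estimate of $\Phi_\beta$ *accurate* if its error is at most $\zeta$. Call an estimate of $p(s)$ accurate if its error is at most $\epsilon/(16d)$. As long as all previous medians are accurate, every stored route succeeds with probability at least $\epsilon/(16d)$. Lemma B.2 then shows that the next median is accurate with conditional probability at least $1-\delta/W$. Hence all medians are accurate with probability at least $1-\delta$. We work on this event.

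At an iterate with $\beta\Delta(\theta)\le4D$, (3.5) gives

$$|\widehat g_i-\partial_i\Phi_\beta(\theta)|\le\tfrac92Dr+\frac{2\zeta}{r}=\frac1{4\sqrt D},$$

where all quantities refer to the restricted MDP. Thus the gradient error has norm at most $1/4$. By Theorem 4.1, every call to Solve achieves its prescribed accuracy $\epsilon'$ from the uniform distribution on $U$. The suboptimality is nonnegative at each state, so the returned policy is $d\epsilon'$-optimal from every state of $U$.

When the loop ends, every $s\notin U$ has $p(s)\le3\epsilon/(16d)$. The last exploration policy therefore visits the complement of $U$ with probability at most $3\epsilon/16$. In particular, $U$ is nonempty. That policy maximizes this probability to within $\epsilon/8$. Consequently, every policy visits the complement of $U$ with probability at most $5\epsilon/16$.

Consider the final policy. Its expected cost before visiting the complement of $U$ is within $\epsilon/2$ of the least possible. That least value is at most $J^\star$, because costs are nonnegative. The expected cost after such a visit is at most $1$ by Assumption 2.1. Therefore

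$$J(\theta)\le J^\star+\frac\epsilon2+\frac{5\epsilon}{16}\le J^\star+\epsilon.\qquad□$$

**Theorem 4.6.** *Consider an unknown finite time-homogeneous MDP with costs in $[0,1]$, accessed only through $H$-step episodes from an arbitrary initial distribution $\mu$. Algorithm 3, applied to a suitable phase MDP, returns with probability at least $1-\delta$ a phased policy satisfying*

$$C_H(\theta)-C_H^\star\le\epsilon.$$

*The policy has $O(dk\epsilon^{-2}\log(dk/\epsilon))$ parameters. The number of episodes is at most $(dk/\epsilon)^{K'}\ell\log(\ell/\delta)$, where $\ell:=\log(4H)$ and $K'$ is an absolute constant.*

*Proof.* Let $m_0:=\lceil K_0\epsilon^{-2}\log(dk/\epsilon)\rceil$ for a large absolute constant $K_0$. The learner simulates the counter itself. An $H$-step episode then yields an episode of the phase MDP, which is cut off exactly when $\tau>H$. We apply Theorem 4.5 with accuracy $\epsilon/2$ and $T=H$.

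If $H\le2m_0$, take $m=H$ and $q=1$. Then $\tau=H$, no episode is cut off, and Lemma 3.1 proves the claim.

Otherwise take

$$m=m_0,\qquad\alpha=\epsilon/4,\qquad q=\frac{m}{(1-\alpha)H}<1.$$

The event $\tau>H$ means that a binomial variable with mean $m/(1-\alpha)$ is less than $m$. The Chernoff bound gives

$$\omega\le e^{-\alpha^2m/2}=e^{-\epsilon^2m/32}.$$

For the phase MDP, $M=O((mdk/\epsilon)^9)$, independently of $H$ and $\delta$. Thus $\omega\le1/(10M)$ when $K_0$ is large enough. Finally, (3.2) gives

$$\frac{\mathbb E|\tau-H|}{H}\le\alpha+\frac1{\sqrt m}\le\frac\epsilon2.$$

Lemma 3.1 completes the proof. □

**Remark 4.7.** The episode bounds in [22, 23] have much smaller exponents and no factor $\log H$. They also allow any reward function with total reward at most one, which is more general than our time-average normalization. The point of Theorem 4.6 is that policy gradient achieves polylogarithmic horizon dependence, with a policy whose dimension is independent of $H$ and without estimating transition probabilities. Each episode still takes up to $H$ steps.

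## 5 A two-state example

This example shows what the barrier contributes and why a logarithm remains. Consider a discounted problem with $\gamma=1-1/T$ and $T>4$. The process starts in state 1, which has cost zero. One action stays there, and the other moves to an absorbing state with cost one. Thus $J^\star=0$.

Let $\vartheta$ be the logit of staying minus that of leaving, and let $p=1/(1+e^\vartheta)$ be the probability of leaving. Then

$$\bar x_\theta(1)=\frac1{1-\gamma(1-p)}\le1+e^\vartheta,\qquad J(\theta)=1-\frac{\bar x_\theta(1)}T.$$

At $\theta=0$, the suboptimality is at least $1-2/T$, whereas

$$\Big|\frac{\partial J}{\partial\vartheta}\Big|=\frac{\gamma\,\bar x_\theta(1)^2p(1-p)}{T}\le\frac2T.$$

The usual policy barrier $-\sum\log\pi_\theta(a|s)$ has zero gradient at this point. Hence neither $J$ nor its sum with a horizon-independent multiple of that barrier has gradients that certify near-optimality uniformly in $T$. The term $\log\bar x_\theta(1)$ supplies the missing signal.

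Moreover, $J(\theta)\le1/2$ requires $\vartheta\ge\log(T/2-1)$. Any method that starts at zero and makes uniformly bounded logit updates therefore needs $\Omega(\log T)$ iterations. Algorithm 1 is such a method, by the proof of Lemma A.1. The dependence on $T$ in Theorem 4.1 is thus optimal within this class.

## 6 Conclusion

In finite time-homogeneous MDPs with bounded costs, policy gradient does not need stability or mixing to cope with long horizons. A barrier on visit counts gives smoothness and gradient-domination constants that do not depend on the dynamics. Together with a randomized horizon, this yields a policy dimension independent of $H$, an iteration count logarithmic in $H$, and an episode count of order $\log H\log\log H$.

The results are tabular, the polynomial exponents are large, and the gradients are those of a modified objective. It remains open whether similar bounds hold with function approximation, and whether the finite-horizon results extend to the bounded-total-reward normalization.

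## A Known-model analysis

**Lemma A.1 (One-step analysis).** *Under Assumption 2.1, suppose $\beta\Delta(\theta)\le4D$. Let $g:=\nabla\Phi_\beta(\theta)$ and $\|\widehat g-g\|\le1/4$. Then $\theta^+:=\theta-\eta\widehat g$ satisfies (4.3).*

*Proof.* By Lemma 3.3,

$$\rho(\eta\widehat g)\le\eta\sqrt{2d}\,\big(5D\sqrt{2d}+\tfrac14\big)\le11\eta Dd\le\tfrac12.$$

Thus (3.5) applies to the step. Since $\frac92D\rho(v)^2\le9Dd\|v\|^2\le\|v\|^2/(2\eta)$, we obtain

$$\begin{aligned}\mathcal E_\beta(\theta^+)&\le\mathcal E_\beta(\theta)-\eta\langle g,\widehat g\rangle+\frac\eta2\|\widehat g\|^2\\&=\mathcal E_\beta(\theta)-\frac\eta2\|g\|^2+\frac\eta2\|\widehat g-g\|^2\\&\le\mathcal E_\beta(\theta)-\frac\eta2\|g\|^2+\frac\eta{32}.\end{aligned}$$

If $\|g\|>1/2$, the decrease is at least $3\eta/32$. If $\|g\|\le1/2$, Lemma 3.4 gives $\mathcal E_\beta(\theta)\le9/8$, and hence

$$\mathcal E_\beta(\theta^+)\le\frac98+\frac\eta{32}\le2-\frac{3\eta}{32}.$$

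Since $3\eta/32=1/(256Dd)$, both cases give (4.3). □

## B Model-free analysis

**Lemma B.1 (Error of one trial).** *Consider a restricted MDP with either of the two costs in Section 4.2. Suppose exact, uninterrupted episodes from uniform starts are available. For every $\theta$, a trial of Algorithm 2 estimates $\Phi_\beta(\theta)$ to within $\zeta$ with probability at least $19/20$.*

*Proof.* In this proof, $d$ and $D$ refer to the restricted MDP.

Let $Z$ be the observed total cost of an episode. For $c^{\rm stop}$, it is an indicator. For $c$, write $c_h$ for the cost at step $h$, equal to zero after termination. Then

$$Z^2\le2\sum_hc_h\sum_{h'\ge h}c_{h'}.$$

Given the history through action $h$, the inner sum has expectation at most $1$ by Assumption 2.1. In both cases, $\mathbb EZ^2\le2$.

Let $Y_s$ be the number of visits to $s$, and let $p_s:=\mathbb P(Y_s\ge1)$. Uniform starts give $p_s\ge1/d$. Conditional on $Y_s\ge1$, the variable $Y_s$ is geometric with some mean $G_s$, by the strong Markov property. Thus $\bar x_\theta(s)=p_sG_s$ and

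$$\mathbb EY_s^2\le2p_sG_s^2\le2d\,\bar x_\theta(s)^2.$$

The relative variance is therefore bounded independently of $T$.

By Chebyshev's inequality and a union bound, the inequalities

$$|\widehat J-J(\theta)|\le\frac{\zeta}{2\beta},\qquad\max_s\Big|\frac{\widehat x(s)}{\bar x_\theta(s)}-1\Big|\le\frac\zeta{4D}$$

both hold except with probability at most

$$\frac{8\beta^2+32d^2D^2}{B\zeta^2}\le\frac1{20}.$$

Recall that $x_\theta(s,a)=\bar x_\theta(s)\pi_\theta(a|s)$, and that $|\log(1+w)|\le2|w|$ for $|w|\le1/2$. On the event above, the error of the trial is at most $\zeta/2+D\cdot\zeta/(2D)=\zeta$. □

**Lemma B.2 (Accuracy of the medians).** *Under the assumptions of Theorem 4.5, suppose every stored route succeeds with probability at least $\epsilon/(16d)$. Conditional on the past, the next median computed by Algorithm 3 is accurate with probability at least $1-\delta/W$.*

*Proof.* First ignore the episode budget and the cut-offs. A trial for $\Phi_\beta$ is inaccurate with probability at most $1/20$, by Lemma B.1. The same bound holds for a trial for $p(s)$, by Chebyshev's inequality and the choice of its sample size.

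Every call to Solve has accuracy parameter at least $\epsilon/(8d)$, so it uses only $\beta\le64Dd/\epsilon$. Hence $B=O(D^6d^2\epsilon^{-2})$. Producing $B$ restarts takes at most $16dB/\epsilon$ episodes in expectation. Choose $K_1$ so that $M\ge320dB/\epsilon$ and so that $M$ exceeds the sample size in step 3. By Markov's inequality, a trial then exhausts its budget with probability at most $1/20$.

A trial contains a cut-off with probability at most $M\omega\le1/10$. Combining the three failure events, each trial is accurate with probability at least $4/5$.

The $L$ trials use fresh episodes, and their median is accurate if more than half of them are. Hoeffding's inequality bounds the failure probability by

$$\exp\!\big(-2(3/10)^2L\big)\le e^{-L/6}\le\delta/W.\qquad□$$
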